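# Closed World Failure in Functional Logic Programming and Second-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

In functional logic programming, failure is specified as the absence of any reduction to head normal form. Calculi such as *CRWLF* approximate it by finite failure. We study the specification itself, for first-order non-strict programs with call-time choice. We give it a well-founded semantics that extends *CRWL* and for which *CRWLF* is sound on all programs.

Our main result concerns every semantics of stratified programs that satisfies six axioms, one of which says that a generator of Boolean streams yields every stream that a program can yield. Each such semantics determines an ω-model of full second-order arithmetic, and every ω-model arises in this way. Hence none of them has a sound and complete calculus with finite judgements and arithmetical rules, even if rules may have infinitely many premises.

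If our semantics admits all infinite sequences of choices, then $\ell\ge2$ levels of failure define exactly the $\Sigma^1_{\ell-1}$ sets, and unrestricted programs define exactly the sets that are inductive over second-order arithmetic. In that case there is a goal with four levels whose outcome can be changed by forcing.

Finite failure is also affected. Unless PSPACE = NEXP, *CRWLF* has no interpreter whose space is polynomial in the size of its input and the length of the longest branch of the search.

## 1 Introduction

This paper is about the meaning of failure in functional logic programs. In logic programming (*LP*) the corresponding question has an answer in two parts. The intended reading of negation is the *closed world assumption* (Reiter 1978). It is made precise by the perfect model of a stratified program (Apt et al. 1988) and by the well-founded model of an arbitrary one (Van Gelder et al. 1991). *Finite failure* (Clark 1978) is its computable approximation.

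The distance between the two parts is known. Programs with $\ell$ levels of negation define the $\Sigma^0_{\ell+1}$ sets (Apt and Blair 1990), and the well-founded semantics defines the $\Pi^1_1$ sets (Schlipf 1995). The intended meaning involves only finite terms, and it can be axiomatized with an ω-rule.

For functional logic programming (*FLP*) with non-strict non-deterministic functions, as far as we know, only the second part has been developed. López-Fraguas and Sánchez-Hernández (2004) extended the rewriting logic *CRWL* (González-Moreno et al. 1999) with a function *fails*. By specification, $\mathit{fails}(e)$ is *true* if $e$ has no head normal form, and *false* otherwise. They gave a calculus *CRWLF* as a computable approximation, and proved it sound with respect to *CRWL* for programs that do not themselves use *fails*. Their longer-term aim was a framework like that of Jäger and Stärk (1998), in which provability coincides with truth in a distinguished model.

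We supply the first part, and show that no framework of that kind exists for the specification itself, under the axioms stated below.

1. We define closed world failure for all programs. The definition agrees with *CRWL* in the absence of *fails*, and *CRWLF* is sound for it without restriction (Theorem 1).
2. We state six axioms for a closed world semantics of stratified programs. They include call-time choice and the law that a generator of streams subsumes every stream. Any semantics satisfying them determines an ω-model of second-order arithmetic, and all ω-models occur (Theorem 2). Its failing goals form a set that is neither $\Pi^1_1$ nor $\Sigma^1_1$, so an ω-rule cannot capture them (Theorem 3).
3. When all infinite choice sequences are admitted, we determine the expressive power of our semantics exactly (Theorem 4). The outcome of a goal is then absolute in set theory up to level 3, but not at level 4 (Corollary 1).
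4. With one level of failure and branches of polynomial length, *CRWLF* decides every language in NEXP (Theorem 5). Unless PSPACE = NEXP, it therefore cannot be implemented with the memory of a backtracking search.

The comparison given by the third result is as follows.

| Levels of negation | 0 | 1 | 2 | 3 | $\ell\ge2$ | unrestricted |
|---|---|---|---|---|---|---|
| *LP* | $\Sigma^0_1$ | $\Sigma^0_2$ | $\Sigma^0_3$ | $\Sigma^0_4$ | $\Sigma^0_{\ell+1}$ | $\Pi^1_1$ |
| *FLP* | $\Sigma^0_1$ | $\Sigma^0_2$ | $\Sigma^1_1$ | $\Sigma^1_2$ | $\Sigma^1_{\ell-1}$ | inductive over second-order arithmetic |

Other work on failure in *FLP* concerns the finite notion. This includes further developments of *CRWLF* (López-Fraguas and Sánchez-Hernández 2001; Sánchez-Hernández 2006) and encapsulated search (Braßel et al. 2004; Antoy and Hanus 2009). The denotational semantics of Christiansen et al. (2013) also keeps non-termination apart from failure.

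Negation over infinite or higher-order objects has been studied in *LP*, for infinite lists (Pettorossi et al. 2010) and for predicate variables (Bogaerts et al. 2024; Charalambidis et al. 2025). There, such objects are built into the language. In *CRWL* all terms and proofs are finite, and our point is that the closed world assumption forces second-order objects on us. That infinite non-deterministic runs lead to $\Sigma^1_1$ is classical (Harel 1986). Other borrowed techniques are credited where they are used.

The paper proceeds as follows. Section 2 gives examples and Section 3 recalls the two calculi. Section 4 defines closed world failure, and Section 5 relates it to those calculi. Section 6 contains the main results. Section 7 treats finite failure, and Section 8 concludes.

## 2 The Interest of Closed World Failure

**Example 1 (Infinite failure).** With the rule $\mathit{loop}\to\mathit{loop}$, the specification says that $\mathit{fails}(\mathit{loop})$ is *true*. Finite failure gives no answer. The same problem arises when one asks that a node be unreachable in a cyclic graph.

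**Example 2 (A lazy choice is a choice of a set).** Consider the rules

$$
\begin{array}{l}
\mathit{coin}\to\mathit{true}\qquad \mathit{coin}\to\mathit{false}\qquad \mathit{bits}\to[\mathit{coin}\mid\mathit{bits}]\qquad \mathit{ones}\to[\mathit{true}\mid\mathit{ones}]\\
\mathit{some}([\mathit{true}\mid Y])\to\mathit{true}\qquad \mathit{some}([B\mid Y])\to\mathit{some}(Y)\\
\mathit{fin}(Y)\to\mathit{true}\Leftarrow\mathit{fails}(\mathit{some}(Y))\bowtie\mathit{true}\qquad \mathit{fin}([B\mid Y])\to\mathit{fin}(Y)\\
\mathit{inf}(Y)\to\mathit{true}\Leftarrow\mathit{fails}(\mathit{fin}(Y))\bowtie\mathit{true}
\end{array}
$$

where $\bowtie$ is strict equality. The call $\mathit{inf}(Y)$ says that *true* occurs infinitely often in $Y$, so $\mathit{inf}(\mathit{ones})$ should succeed.

Under call-time choice, $\mathit{inf}(\mathit{bits})$ binds $Y$ to one value of *bits*, and the whole search below *fails* shares that value. Since *bits* can imitate *ones*, this goal should succeed too. However, no finite prefix of the stream witnesses the success.

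**Example 3 (Negation through an argument).** In the program

$$a\to k(a)\qquad k(X)\to\mathit{true}\Leftarrow\mathit{fails}(X)\bowtie\mathit{true}$$

no function symbol occurs below *fails*. Yet $a$ should succeed exactly when it fails. Stratification must therefore take arguments into account, and general programs need a third outcome.

## 3 The *CRWL* and *CRWLF* Frameworks

### 3.1 Technical Preliminaries

We fix a finite set $DC$ of constructors. It contains *true*, *false*, $z$, $s$, the list constructors and a ternary *node*. *Expressions* are built from variables, constructors, function symbols and *fails*. *C-terms* use only variables and constructors. A *goal* is a ground expression.

A *partial c-term* is a finite ground term over $DC\cup\{\bot\}$, and it is *total* if it contains only constructors. A *tree* is a finite or infinite ground term over $DC\cup\{\bot\}$. We write $t\sqsubseteq t'$ if $t'$ is obtained by replacing occurrences of $\bot$ in $t$. In *CRWLF*, terms may also contain the constant $\mathsf F$. Two terms have an *$S$-clash* if they carry different symbols of $S$ at some common position.

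A *program* is a finite set of rules $f(\bar s)\to e\Leftarrow\bar K$. Here $\bar s$ is a linear tuple of c-terms containing all the variables of the rule. Each condition $K$ is a joinability $e'\bowtie e''$ or a divergence $e'\mathrel{<\!>}e''$. We assume that every function symbol has a rule.

A *library* is a possibly infinite, computable set of rules in which each function symbol reaches only finitely many rules. Everything in Sections 4 and 5 applies to libraries too. An expression is *plain* if *fails* occurs neither in it nor in the rules that it reaches.

### 3.2 The Proof Calculi

We need only ground statements. *CRWL* derives statements $e\to t$, with $t$ a partial c-term, and conditions:

- $e\to\bot$ is an axiom, and $c(\bar e)\to c(\bar t)$ follows from all $e_i\to t_i$.
- $f(\bar e)\to t$ follows from all $e_i\to s_i\theta$, from $\bar K\theta$ and from $e\theta\to t$. Here $f(\bar s)\to e\Leftarrow\bar K$ is a rule and $\theta$ substitutes partial c-terms.
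- From $e\to t$ and $e'\to t'$ one obtains $e\bowtie e'$ if $t=t'$ is total, and $e\mathrel{<\!>}e'$ if $t,t'$ have a $DC$-clash.

We use two standard facts (González-Moreno et al. 1999). Derivability is preserved when expressions are increased, or results are decreased, in $\sqsubseteq$. For partial c-terms, $t\to t'$ is derivable iff $t'\sqsubseteq t$.

*CRWLF* derives statements $e\lhd\mathcal C$ and $f(\bar t)\lhd_R\mathcal C$, conditions $K$, and their complements $\widetilde K$. Here $\mathcal C$ is a finite set of terms over $DC\cup\{\bot,\mathsf F\}$, and $\theta$ substitutes such terms. Let $R$ be $f(\bar s)\to e\Leftarrow\bar K$. We keep the original numbering and omit rule 2, which concerns variables.

- **(1, 5)** $e\lhd\{\bot\}$ and $f(\bar t)\lhd_R\{\bot\}$ are axioms.
- **(3)** From all $e_i\lhd\mathcal C_i$, derive $c(\bar e)\lhd\{c(\bar t):\bar t\in\prod\mathcal C_i\}$, for $c\in DC\cup\{\mathsf F\}$.
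- **(4)** From all $e_i\lhd\mathcal C_i$, and $f(\bar t)\lhd_R\mathcal C_{R,\bar t}$ for every rule $R$ of $f$ and every $\bar t\in\prod\mathcal C_i$, derive $f(\bar e)\lhd\bigcup\mathcal C_{R,\bar t}$.
- **(6)** From $e\theta\lhd\mathcal C$ and $\bar K\theta$, derive $f(\bar s\theta)\lhd_R\mathcal C$.
- **(7)** From some $\widetilde{K_i}\theta$, derive $f(\bar s\theta)\lhd_R\{\mathsf F\}$.
- **(8)** $f(\bar t)\lhd_R\{\mathsf F\}$ is an axiom if some $t_i,s_i$ have a $DC\cup\{\mathsf F\}$-clash.
- **(9, 10)** From $e\lhd\mathcal C$ and $e'\lhd\mathcal C'$, derive $e\bowtie e'$ if $\mathcal C\cap\mathcal C'$ contains a total term. Derive $e\mathrel{<\!>}e'$ if some pair in $\mathcal C\times\mathcal C'$ has a $DC$-clash.
- **(11)** From the same premises, derive the complement of $e\bowtie e'$ if every pair contains $\mathsf F$ or has a $DC$-clash.
- **(12)** From the same premises, derive the complement of $e\mathrel{<\!>}e'$ if every pair satisfies $\not\uparrow$. This is the least symmetric relation that relates $\mathsf F$ to every term and relates $c(\bar t)$ to $c(\bar t')$ whenever all $t_i\not\uparrow t_i'$.
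- **(13)** From $e\lhd\{\mathsf F\}$, derive $\mathit{fails}(e)\lhd\{\mathit{true}\}$.
- **(14)** From $e\lhd\mathcal C$ with $\mathcal C\not\subseteq\{\bot,\mathsf F\}$, derive $\mathit{fails}(e)\lhd\{\mathit{false}\}$.

**Fact 1** (López-Fraguas and Sánchez-Hernández 2004, Proposition 4b). *For programs without fails, if CRWL derives $e\to t$, then CRWLF derives $e\lhd\mathcal C$ for some $\mathcal C$ containing $t$.*

## 4 The Closed World Framework

### 4.1 Technical Preliminaries

We attach to each call all the choices it will ever make. Copies of the call then behave alike, which is what call-time choice requires. This device goes back to Burton (1988), and it is related to the identifier supplies of Braßel et al. (2011).

A *choice space* is a nonempty set $\Omega\subseteq\{0,1\}^{\mathbb N}$ that is closed under join and downward closed under Turing reducibility. Its elements are *sources*. It is *full* if it contains all sequences. Unless stated otherwise, $\Omega$ is arbitrary.

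The *components* of a source $w$ are given by $w_i(n)=w(\langle i,n\rangle)$, with Cantor's pairing function. Any finitely many components can be prescribed independently. If $f$ has rules $R_1,\dots,R_r$, let $R(f,w)$ be $R_j$ for the least $j$ with $1\le j<r$ and $w_0(j)=1$, and let it be $R_r$ if there is no such $j$.

*Closures* $A$ and *queries* $q$ are generated by

$$A::=c(\bar A)\mid f^w(\bar A)\mid\mathit{fails}\,q\qquad\qquad q::=[e,\sigma],$$

where $\sigma$ maps the variables of the expression $e$ to closures. Bindings of other variables are discarded. Plain closures are defined like plain expressions. An expression is instantiated to a closure by

$$
\begin{array}{ll}
X\langle\sigma,w\rangle=\sigma(X), & c(\bar e)\langle\sigma,w\rangle=c(e_1\langle\sigma,w_1\rangle,\dots,e_n\langle\sigma,w_n\rangle),\\
\mathit{fails}(e)\langle\sigma,w\rangle=\mathit{fails}[e,\sigma],\quad & f(\bar e)\langle\sigma,w\rangle=f^{w_0}(e_1\langle\sigma,w_1\rangle,\dots,e_n\langle\sigma,w_n\rangle).
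\end{array}
$$

Thus a query leaves the choices of $e$ open, while the choices in $\sigma$ are already fixed.

### 4.2 The Proof Calculus

Let $N$ be a set of queries that are assumed to fail. We define $\vdash_N$ by finite derivations with the following rules. The statements express head normal form ($\Downarrow$), matching ($\triangleright$), approximation ($\twoheadrightarrow$) and satisfaction ($\models$).

- **(H1)** $c(\bar A)\Downarrow c(\bar A)$.
- **(H2)** Let $R(f,w)$ be $f(\bar s)\to e\Leftarrow\bar K$ and let $\sigma=\bigcup\sigma_i$. From all $A_i\triangleright s_i:\sigma_i$, all $\sigma\models K_j$, and $e\langle\sigma,w_1\rangle\Downarrow H$, derive $f^w(\bar A)\Downarrow H$.
- **(H3)** From $e\langle\sigma,w\rangle\Downarrow H$, derive $\mathit{fails}[e,\sigma]\Downarrow\mathit{false}$.
- **(H4)** $\mathit{fails}\,q\Downarrow\mathit{true}$, if $q\in N$.
- **(M)** $A\triangleright X:\{X\mapsto A\}$. From $A\Downarrow c(\bar B)$ and all $B_i\triangleright s_i:\sigma_i$, derive $A\triangleright c(\bar s):\bigcup\sigma_i$.
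- **(T)** $A\twoheadrightarrow\bot$. From $A\Downarrow c(\bar B)$ and all $B_i\twoheadrightarrow t_i$, derive $A\twoheadrightarrow c(\bar t)$.
- **(C)** From $e\langle\sigma,w\rangle\twoheadrightarrow t$ and $e'\langle\sigma,w'\rangle\twoheadrightarrow t'$, derive $\sigma\models e\bowtie e'$ if $t=t'$ is total. Derive $\sigma\models e\mathrel{<\!>}e'$ if $t,t'$ have a $DC$-clash.

A source may select a rule that does not apply. The call then has no head normal form, which mirrors the $\mathsf F$ that such a rule contributes in *CRWLF*.

A query $[e,\sigma]$ *succeeds under $N$* if $\vdash_N e\langle\sigma,w\rangle\Downarrow H$ for some $w$ and $H$. Let $\Gamma(N)$ be the set of queries that do not succeed under $N$. The operator $\Gamma$ is antitone, so we can form the alternating fixpoint of Van Gelder (1993):

$$N_-=\text{the least fixed point of }\Gamma\circ\Gamma,\qquad N_+=\Gamma(N_-).$$

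Then $N_-=\Gamma(N_+)$. Also $N_-\subseteq N_+$, since $N_+$ is another fixed point of $\Gamma\circ\Gamma$. We write $\vdash_-$ and $\vdash_+$ for the two derivability relations. The first is contained in the second.

**Definition 1.** A query *fails* if it belongs to $N_-$. It *succeeds* if it succeeds under $N_-$, that is, if it lies outside $N_+$. Otherwise it is *undefined*. A goal $e$ is identified with $[e,\emptyset]$.

The outcome of a goal depends only on the rules that it reaches.

### 4.3 Properties

**Lemma 1 (Determinism).** *If $\vdash_-A\Downarrow H$ and $\vdash_+A\Downarrow H'$, then $H=H'$. If $\vdash_-A\triangleright s:\sigma$ and $\vdash_+A\triangleright s:\sigma'$, then $\sigma=\sigma'$.*

*Proof.* We use simultaneous induction on the first derivation. The cases H1 and M are immediate. For H2, both derivations use the rule $R(f,w)$. By the induction hypothesis they obtain the same $\sigma$, hence the same body, and hence the same result.

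For H3, the query succeeds under $N_-$. So it is not in $N_+$, and the second derivation cannot end with H4. For H4, the query belongs to $N_-=\Gamma(N_+)$, so the second derivation cannot end with H3. ∎

Every closure therefore has a tree $|A|$. It is $c(|B_1|,\dots,|B_n|)$ if $\vdash_-A\Downarrow c(\bar B)$, and $\bot$ if there is no such derivation. We have $\vdash_-A\twoheadrightarrow t$ iff $t\sqsubseteq|A|$.

A closure or query consists of a finite skeleton and finitely many sources. It can thus be coded by a number and one source. We identify a set of queries with the set of all their codes.

**Lemma 2 (Normal form).** *There is an algorithm, reading sources as oracles, that halts on every input $(A,t,v,k)$ with $v\in\Omega$ and $k\in\mathbb N$. It either rejects or returns a finite set $Q(A,t,v,k)$ of queries. For every $N$,*

$$\vdash_N A\twoheadrightarrow t\iff\exists v\in\Omega\ \exists k\ \big(Q(A,t,v,k)\text{ is defined and contained in }N\big).$$

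*The same holds for the property "$q$ succeeds under $N$", with sets $Q(q,v,k)$.*

*Proof.* Only H3 and C introduce new sources. List those of a given derivation as components $v_0,v_1,\dots$ of one source $v$. Every source in the derivation is an iterated component of $v$ or of a source of $A$, and so it has a finite name.

Assign names by traversing the derivation from the root, with premises taken from left to right. No rule tests two independently obtained closures for equality, so every inference remains correct as an inference on names.

Let $k$ code this finite object. The algorithm checks its inferences, reading finitely many bits to verify the selected rules, and returns the queries used in H4. Conversely, an object that passes these checks denotes a derivation under any $N$ containing those queries.

Finally, $[e,\sigma]$ succeeds under $N$ iff $\vdash_N e\langle\sigma,w\rangle\twoheadrightarrow c(\bot,\dots,\bot)$ for some $w$ and $c$. These can be merged into $v$ and $k$. ∎

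Our notion of stratification controls arguments, as the one for higher-order *LP* does (Bogaerts et al. 2024).

**Definition 2.** Assign numbers $\alpha_f\le\lambda_f$ to each function symbol. Given levels for the variables, the *level* of an expression is defined as follows.

- The level of $c(\bar e)$ is the maximum of the levels of the $e_i$, or $0$ for a constant.
- The level of $\mathit{fails}(e)$ is the level of $e$ plus one.
- The level of $f(\bar e)$ is $\lambda_f$ if every $e_i$ has level at most $\alpha_f$. It is undefined otherwise.

The program is *stratified* by this assignment if, in each rule for $f$, the body and the sides of all conditions have level at most $\lambda_f$ when the variables have level $\alpha_f$.

Levels of closures are defined by the same clauses. The level of $[e,\sigma]$ is the level of $e$ when each $X$ has the level of $\sigma(X)$. This is also the level of every $e\langle\sigma,w\rangle$.

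**Lemma 3.** *In a stratified program, a derivation about a closure of level at most $\ell$ contains only closures of level at most $\ell$. Hence it uses H4 only on queries of level less than $\ell$. Every query that has a level either succeeds or fails.*

*Proof.* The first claim follows by induction on derivations, and only H2 needs comment. There the arguments have level at most $\alpha_f$, so by the induction hypothesis the closures in $\sigma$ do too. Lowering the levels of variables keeps the level of an expression defined and does not raise it. So the instantiated body and conditions have level at most $\lambda_f$.

It follows that if $N$ and $N'$ agree below level $\ell$, then $\Gamma(N)$ and $\Gamma(N')$ agree up to level $\ell$. Since $\Gamma$ exchanges $N_-$ and $N_+$, induction on $\ell$ shows that these two sets agree at every level. ∎

## 5 Closed World Failure Related to *CRWL* and *CRWLF*

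**Theorem 1.** *The following hold for every program and every choice space.*

*a) Let $e$ be a goal. If CRWLF derives $e\lhd\{\mathsf F\}$, then $e$ fails. If it derives $e\lhd\mathcal C$ with $\mathcal C\not\subseteq\{\bot,\mathsf F\}$, then $e$ succeeds.*

*b) Let $e$ and the closures in $\sigma$ be plain, and let $t$ be a partial c-term. Then $t\sqsubseteq|e\langle\sigma,w\rangle|$ for some $w$ iff CRWL derives $e\theta\to t$ for some substitution $\theta$ of partial c-terms with $\theta(X)\sqsubseteq|\sigma(X)|$ for all $X$.*

*In particular, a plain goal fails iff its only CRWL value is $\bot$.*

To prove this we need a stronger form of a). For a finite term $t$ over $DC\cup\{\bot,\mathsf F\}$, define $t\preceq A$ as follows:

- $\bot\preceq A$ always holds.
- $\mathsf F\preceq A$ holds if $A$ has no head normal form under $\vdash_+$.
- $c(\bar t)\preceq A$ holds if $\vdash_-A\Downarrow c(\bar B)$ with all $t_i\preceq B_i$.

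For $t$ without $\mathsf F$, this just says $t\sqsubseteq|A|$. A set $\mathcal C$ *covers* a family of closures if each member $A$ has some $t\in\mathcal C$ with $t\preceq A$, and each $t\in\mathcal C$ has some member $A$ with $t\preceq A$.

**Lemma 4.** *Suppose that $\theta(X)\preceq\sigma(X)$ for all $X$, and that $t_i\preceq A_i$ for all $i$.*

*a) If CRWLF derives $e\theta\lhd\mathcal C$, then $\mathcal C$ covers $\{e\langle\sigma,w\rangle:w\in\Omega\}$.*

*b) If it derives $f(\bar t)\lhd_R\mathcal C$, then $\mathcal C$ covers $\{f^w(\bar A):R(f,w)=R\}$.*

*c) If it derives $K\theta$, then $\vdash_-\sigma\models K$. If it derives $\widetilde K\theta$, then $\nvdash_+\sigma\models K$.*

*Proof.* Lemma 1 and induction on $t$ give the following fact:

$$t\preceq A\text{ and }\vdash_+A\twoheadrightarrow u\quad\Longrightarrow\quad t,u\text{ have no }DC\cup\{\mathsf F\}\text{-clash}.\tag{$*$}$$

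We prove the three parts together, by induction on the size of the *CRWLF*-derivation.

If $e$ is a variable $X$ in a), only rules 1 and 3 can be used. Then $\mathcal C=\{t\}$ with $t\sqsubseteq\theta(X)$, so $t\preceq\sigma(X)$. In all other cases we consider the last rule.

- *Rules 1, 3 and 5.* These are immediate, using the independence of components for rule 3.
- *Rule 4.* The closure is $f^{w_0}(\bar B)$ with $B_i=e_i\langle\sigma,w_i\rangle$. Given $w$, part a) provides $t_i\in\mathcal C_i$ with $t_i\preceq B_i$, and b) then provides a suitable element of $\mathcal C_{R(f,w_0),\bar t}$. Conversely, given $t\in\mathcal C_{R,\bar t}$, choose the $w_i$ by a) and then $w_0$ by b).
- *Rule 6.* We have $\bar t=\bar s\theta'$. By induction on the patterns, $\bar A$ matches $\bar s$ under $\vdash_-$ with some $\sigma'$ such that $\theta'(X)\preceq\sigma'(X)$ for all $X$. By Lemma 1 this is the only match, even under $\vdash_+$. The conditions hold by c). So whenever $w$ selects $R$, the closures $f^w(\bar A)$ and $e\langle\sigma',w_1\rangle$ have the same head normal forms under each of $\vdash_-$ and $\vdash_+$. As $w_1$ ranges over all of $\Omega$, part a) applies.
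- *Rule 7.* Again $\sigma'$ is the only match. By c), one of the conditions is not derivable under $\vdash_+$. So $\mathsf F\preceq f^w(\bar A)$.
- *Rule 8.* A match of $A_i$ with $s_i$ under $\vdash_+$ would give $\vdash_+A_i\twoheadrightarrow u$, where $u$ is $s_i$ with its variables replaced by $\bot$. This contradicts $(*)$.
- *Rules 9 and 10.* By a), the two witnessing terms are $\preceq$ some instances of the two sides. Replace $\mathsf F$ by $\bot$ in them and apply C.
- *Rules 11 and 12.* Suppose that $\vdash_+\sigma\models K$ follows from $A\twoheadrightarrow u$ and $A'\twoheadrightarrow u'$. By a), choose $t\in\mathcal C$ and $t'\in\mathcal C'$ with $t\preceq A$ and $t'\preceq A'$.
  - For rule 11, $u=u'$ is total, so $(*)$ gives $t,t'\sqsubseteq u$. Then $t,t'$ contain no $\mathsf F$ and have no clash, a contradiction.
  - For rule 12, induction on $t\not\uparrow t'$ shows that $u,u'$ have no clash, again a contradiction. Indeed, if $t=\mathsf F$ then $u=\bot$ by $(*)$, and symmetrically. If $t$ and $t'$ have root $c$, then each of $u,u'$ is $\bot$ or has root $c$.
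- *Rule 13.* By a), the query is in $\Gamma(N_+)=N_-$, so H4 applies.
- *Rule 14.* By a), H3 applies under $\vdash_-$. ∎

*Proof of Theorem 1.* Part a) is Lemma 4a with empty substitutions. The "if" direction of b) follows from Fact 1 and Lemma 4a. That direction also shows, for plain $K$ and for $\theta,\sigma$ as in b):

$$\textit{CRWL}\text{ derives }K\theta\quad\Longrightarrow\quad\vdash_-\sigma\models K.\tag{$\dagger$}$$

For the other direction we define functions $f^w_k$ on partial c-terms, for plain $f$. Let $E_k(e,\theta,w)$ be the value of $e\langle\theta,w\rangle$ when each $g^u$ is read as $g^u_k$. Put $f^w_0(\bar t)=\bot$. Put

$$f^w_{k+1}(\bar t)=E_k(e,\theta,w_1)$$

if $R(f,w)$ is $f(\bar s)\to e\Leftarrow\bar K$, with $\bar t=\bar s\theta$ and $\bar K\theta$ derivable in *CRWL*. Put $f^w_{k+1}(\bar t)=\bot$ otherwise.

Let $A^{(k)}$ be the value of a plain closure $A$ under the same reading. Then $(e\langle\sigma,w\rangle)^{(k)}=E_k(e,\sigma^{(k)},w)$. Induction on $k$, with an inner induction on expressions, gives three facts.

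1. These functions are monotone in $k$ and in their arguments. This uses linearity of patterns and monotonicity of *CRWL*.
2. *CRWL* derives $e\theta\to E_k(e,\theta,w)$.
3. If all $t_i\sqsubseteq|A_i|$, then $f^w_k(\bar t)\sqsubseteq|f^w(\bar A)|$. This uses H2 and $(\dagger)$. In particular $A^{(k)}\sqsubseteq|A|$.

Write $A^\infty=\sup_k A^{(k)}$. We show by induction on derivations about plain closures that:

- $A\Downarrow H$ implies $H^\infty\sqsubseteq A^\infty$;
- $A\twoheadrightarrow t$ implies $t\sqsubseteq A^\infty$;
- $A\triangleright s:\sigma$ implies $s\sigma^\infty\sqsubseteq A^\infty$;
- $\sigma\models K$ implies that *CRWL* derives $K\sigma^{(k)}$ for all large $k$.

The cases H1, M and T are immediate, and C follows from fact 2. For H2, *CRWL* derives $\bar K\sigma^{(m)}$ for all large $m$. Given such an $m$, choose $k>m$ with $s_i\sigma^{(m)}\sqsubseteq A_i^{(k)}$ for all $i$. Then

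$$(e\langle\sigma,w_1\rangle)^{(m)}=f^w_{m+1}(\bar s\sigma^{(m)})\sqsubseteq f^w_k(\bar A^{(k)}).$$

Hence $H^\infty\sqsubseteq(e\langle\sigma,w_1\rangle)^\infty\sqsubseteq(f^w(\bar A))^\infty$, as required.

Now if $t\sqsubseteq|e\langle\sigma,w\rangle|$, then $t\sqsubseteq E_k(e,\sigma^{(k)},w)$ for some $k$. By facts 2 and 3 we can take $\theta=\sigma^{(k)}$. ∎

## 6 Closed World Failure Related to Second-Order Arithmetic

### 6.1 Technical Preliminaries

We identify $n$ with the numeral $s^n(z)$. A *stream* is an infinite list of Booleans, and we identify it with the set of positions that hold *true*. An *ω-model* is a nonempty family $M$ of subsets of $\mathbb N$ that satisfies full comprehension. This means that $M$ contains every set definable in $(\mathbb N,M)$ by a formula of second-order arithmetic with parameters. Every ω-model is a choice space.

Besides *coin* and *bits*, we use the rules

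$$
\begin{array}{ll}
\mathit{nat}\to z & \mathit{nat}\to s(\mathit{nat})\\
\mathit{isnat}(z)\to\mathit{true} & \mathit{isnat}(s(U))\to\mathit{isnat}(U)\\
\mathit{nth}([B\mid Y],z)\to B\qquad & \mathit{nth}([B\mid Y],s(U))\to\mathit{nth}(Y,U).
\end{array}
$$

We write oracle machines as plain programs. Registers hold numerals or finite lists, each state is a function symbol, and each transition is a rule

$$h(\bar O,\bar s)\to h'(\bar O,\bar s').$$

The variables $\bar O$ hold the oracles, and the c-terms $\bar s,\bar s'$ describe the registers. A transition that depends on the answer $b$ to a question $U$ carries the condition $\mathit{nth}(O_j,U)\bowtie b$. An accepting state has the body *true*. A rejecting state has a rule with the condition $\mathit{true}\bowtie\mathit{false}$. A start function $p$ initializes the registers.

**Lemma 5.** *Let $\bar a$ be a tuple of numerals and streams forming an input of the machine, and let $t\ne\bot$. Then CRWL derives $p(\bar t)\to t$ for some partial c-terms $\bar t\sqsubseteq\bar a$ iff $t=\mathit{true}$ and the machine accepts $\bar a$.*

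*Proof.* An accepting run reads finite prefixes of the oracles, and it translates step by step into a derivation.

For the converse we use induction on derivations of $h(\bar t)\to t$, where $\bar t$ approximates a configuration. A pattern that matches $\bar t$ also matches the configuration. A derivable condition on *nth* reports the correct bit. The arguments passed to $h'$ approximate the next configuration. So the derivation follows a run, and it can end only in an accepting state. ∎

Our *formulas* are built from atoms by $\wedge$, $\neg$, $\exists n$ and $\exists X$. An atom says that a given oracle machine accepts the values of given variables, so atoms express the $\Sigma^0_1$ relations. Every formula of second-order arithmetic can be written effectively in this form.

Each formula $\varphi$ comes with a list $\bar V$ of distinct variables that includes its free variables. We associate with it a function $p_\varphi$, in the manner of Lloyd and Topor (1984). For an atom, $p_\varphi$ is the start function of the machine. The other rules are:

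$$
\begin{array}{l}
p_{\varphi\wedge\psi}(\bar V)\to\mathit{true}\Leftarrow p_\varphi(\bar V)\bowtie\mathit{true},\ p_\psi(\bar V)\bowtie\mathit{true}\\
p_{\neg\varphi}(\bar V)\to\mathit{true}\Leftarrow\mathit{fails}(p_\varphi(\bar V))\bowtie\mathit{true}\\
p_{\exists X\varphi}(\bar V)\to p_\varphi(\bar V,\mathit{bits})\\
p_{\exists n\varphi}(\bar V)\to g_\varphi(\bar V,\mathit{nat})\\
g_\varphi(\bar V,U)\to\mathit{true}\Leftarrow\mathit{isnat}(U)\bowtie\mathit{true},\ p_\varphi(\bar V,U)\bowtie\mathit{true}\\
d_\varphi(\bar V,U)\to[\,\mathit{fails}(p_\varphi(\bar V,U))\mid d_\varphi(\bar V,s(U))\,]
\end{array}
$$

All these rules form a library $\mathcal L$. It is stratified with every $\alpha_f=0$. The level $\lambda$ of $p_\varphi$ and of $g_\varphi$ is the nesting depth of $\neg$ in $\varphi$, and that of $d_\varphi$ is one more. The remaining functions have level 0.

### 6.2 Arbitrary Closed World Semantics

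One might suspect that the closures of Section 4 introduce infinite objects needlessly. We therefore argue from axioms that do not mention sources. We impose them only on $\mathcal L$. Working in one library expresses the assumption that a function has the same meaning in every program that contains its definition.

**Definition 3.** A *closed world semantics* consists of the following data:

- a set of *values*, some of which are called *plain*, and a tree $|v|$ for each value $v$;
- a nonempty set of values $[\![e]\!]\eta$ for each expression $e$ that has a level when its variables have level 0, and each assignment $\eta$ of plain values to its variables. These values must be plain if $e$ is plain.

Write $\|e\|\eta$ for the set of trees of the values in $[\![e]\!]\eta$. We require six axioms.

- **(W1) Data.** $\|X\|\eta=\{|\eta(X)|\}$, and $\|c(\bar e)\|\eta=\{c(\bar\tau):\tau_i\in\|e_i\|\eta\}$.
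- **(W2) Call-time choice.** For plain $\bar e$, the set $\|f(\bar e)\|\eta$ is the union of the sets $\|f(\bar X)\|[\bar X\mapsto\bar v]$ with $v_i\in[\![e_i]\!]\eta$.
- **(W3) Agreement with *CRWL*.** For plain $e$, a partial c-term $t$ lies below a tree of $\|e\|\eta$ iff *CRWL* derives $e\theta\to t$ for some partial c-terms $\theta(X)\sqsubseteq|\eta(X)|$.
- **(W4) Unfolding.** Suppose that the only rule of $f$ is $f(\bar X)\to e\Leftarrow e_1\bowtie\mathit{true},\dots,e_m\bowtie\mathit{true}$, with $m\ge0$. Then $\|f(\bar X)\|\eta=\|e\|\eta$ if every $\|e_i\|\eta$ contains *true*. Otherwise $\|f(\bar X)\|\eta=\{\bot\}$.
- **(W5) Closed world.** $\|\mathit{fails}(e)\|\eta$ is $\{\mathit{true}\}$ if $\|e\|\eta=\{\bot\}$, and $\{\mathit{false}\}$ otherwise.
- **(W6) Generator.** Every tree in $\|\mathit{bits}\|$ is a stream, and every stream in any $\|e\|\eta$ belongs to $\|\mathit{bits}\|$.

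A goal $e$ *fails* in this semantics if $\|e\|=\{\bot\}$.

Axiom W5 is the specification of *fails*. Axiom W6 says that *bits* can stand for an unknown stream. This is the principle behind replacing logic variables by generators (Antoy and Hanus 2006), and that replacement is the stated justification for omitting extra variables from *CRWLF*.

**Theorem 2.** *In every closed world semantics, $M=\|\mathit{bits}\|$ is an ω-model, and a sentence $\varphi$ is false in $(\mathbb N,M)$ iff the goal $p_\varphi$ fails. Conversely, for every ω-model $M$, the construction of Section 4 with $\Omega=M$ gives a closed world semantics with $\|\mathit{bits}\|=M$.*

We say that $\eta$ *represents* a tuple $\bar a$ of numbers and sets if $|\eta(V_i)|=a_i$ for all $i$.

**Lemma 6.** *In a closed world semantics, let $\eta$ represent a tuple $\bar a$ of numbers and members of $M=\|\mathit{bits}\|$. Then $\|p_\varphi(\bar V)\|\eta\subseteq\{\mathit{true},\bot\}$, and this set contains true iff $(\mathbb N,M)\models\varphi(\bar a)$.*

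*Proof.* We use induction on $\varphi$, for all $\eta$ at once.

- For an atom, use W3 and Lemma 5.
- For a conjunction, use W4 and W1.
- For $\neg\varphi$, the set $\|p_\varphi(\bar V)\|\eta$ is nonempty. By the induction hypothesis it equals $\{\bot\}$ iff $\varphi(\bar a)$ is false. Now use W5 and W4.
- For $\exists X\varphi$, axioms W4, W2 and W1 express the set as a union of sets $\|p_\varphi(\bar V,X)\|\eta'$. Each $\eta'$ represents some $(\bar a,Y)$ with $Y\in M$, and every $Y\in M$ occurs.
- For $\exists n\varphi$, we likewise obtain a union of sets $\|g_\varphi(\bar V,U)\|\eta'$, where $\eta'(U)$ ranges over $[\![\mathit{nat}]\!]$. By W3, every numeral is the tree of such a value, and the condition on *isnat* holds iff $|\eta'(U)|$ is a numeral. By W4, all other values contribute only $\bot$, and the induction hypothesis applies to the numerals. ∎

*Proof of Theorem 2.* The claim about sentences is a case of Lemma 6.

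For comprehension, fix $\varphi(\bar V,n)$ and parameters $\bar a$. Let $b_n$ be *true* if $\varphi(\bar a,n)$ is false in $(\mathbb N,M)$, and *false* otherwise. Suppose that $\eta$ represents $(\bar a,n)$. By W4, W1, W5 and Lemma 6, every tree in $\|d_\varphi(\bar V,U)\|\eta$ has the form $[b_n\mid\tau]$. By W2 and W1, the tail $\tau$ belongs to $\|d_\varphi(\bar V,U)\|\eta'$ for some $\eta'$ representing $(\bar a,n+1)$.

Some $\eta$ represents $(\bar a,0)$, since numerals and members of $M$ are trees of plain values. For this $\eta$, induction on positions shows that every tree in $\|d_\varphi(\bar V,U)\|\eta$ is the stream $[b_0,b_1,\dots]$. The set is nonempty, so this stream belongs to $M$ by W6. Applying this to negated formulas gives full comprehension.

For the converse, take $\Omega=M$. The values are the closures that have a level, the plain values are the plain closures, and

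$$[\![e]\!]\eta=\{e\langle\eta,w\rangle:w\in M\}.$$

Axioms W1 and W2 follow from the independence of components. W3 is Theorem 1b, W4 follows from H2 and C, and W5 follows from Lemma 3.

It remains to check W6. The tree $|\mathit{bits}^w|$ is a stream whose $n$-th element is determined by the bit $w(\pi(n))$, for a computable increasing function $\pi$. So this stream is computable from $w$, and every stream $Y$ is obtained from a source computable from $Y$. Hence $\|\mathit{bits}\|=M$.

By Lemmas 2 and 3 and induction on $\ell$, the failing queries of level at most $\ell$ are definable in $(\mathbb N,M)$. By Lemma 2, so is the relation $t\sqsubseteq|A|$ for closures of level at most $\ell$. If $|A|$ is a stream, it is therefore definable from the sources of $A$, and it belongs to $M$ by comprehension. ∎

We now draw the proof-theoretic consequence. A *countable calculus* has judgements and rule instances coded by natural numbers. The set of rule instances is arithmetical, as are the relations "$j$ is a premise of $r$" and "$j$ is the conclusion of $r$". An instance may have infinitely many premises. The derivable judgements form the least set closed under the rules. This covers finitary calculi and calculi with ω-rules.

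**Theorem 3.** *In every closed world semantics, the set of failing goals is neither $\Pi^1_1$ nor $\Sigma^1_1$. Hence no countable calculus derives exactly the failing goals, and none derives exactly the goals that do not fail.*

*Proof.* Let $T$ be the set of sentences true in $(\mathbb N,M)$. By Theorem 2, $\varphi\notin T$ iff $p_\varphi$ fails, and $\varphi\in T$ iff $p_{\neg\varphi}$ fails. If the failing goals formed a $\Pi^1_1$ or a $\Sigma^1_1$ set, then $T$ would be $\Delta^1_1$.

Every $\Delta^1_1$ set is computable from a hyperarithmetical set $H$ that is the unique solution of an arithmetical formula (Sacks 1990, Chapter II). Every ω-model contains all hyperarithmetical sets (Simpson 2009, Section VIII.4). Thus $H$, and with it $T$, would be definable in $(\mathbb N,M)$ without parameters. This contradicts Tarski's theorem on the undefinability of truth.

Finally, a judgement is derivable in a countable calculus iff it belongs to every set closed under the rules. This is a $\Pi^1_1$ condition. ∎

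**Remark.** Axiom W6 cannot be dropped. If $\Omega$ consists of the computable sequences, then W1–W5 still hold, and Lemma 2 makes failure at each level arithmetical, uniformly in the level. But *bits* then misses streams that $\mathcal L$ defines, such as the halting set.

### 6.3 Expressive Power

In this subsection $\Omega$ is full. A function $f$ *defines* the set of all $n$ such that $f(n)$ succeeds. It does so *at level $\ell$* if the program is stratified and $\lambda_f\le\ell$.

Extend formulas by atoms $S(\bar W)$, where $S$ is a relation symbol on numbers and sets. A formula is *positive* if $S$ occurs only under an even number of negations. A positive formula $\varphi(\bar V,S)$, with $\bar V$ matching the arguments of $S$, has a least fixed point $I$. A subset of $\mathbb N$ is *inductive* if it has the form $\{n:\psi(n,I)\}$ for such an $I$ and a positive $\psi$. These are the inductive sets of Moschovakis (1974) over second-order arithmetic, without set parameters.

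**Theorem 4.** *Let the choice space be full.*

*a) The sets definable at level $\ell$ are exactly the $\Sigma^0_1$ sets for $\ell=0$, the $\Sigma^0_2$ sets for $\ell=1$, and the $\Sigma^1_{\ell-1}$ sets for $\ell\ge2$.*

*b) The sets definable by arbitrary programs are exactly the inductive sets.*

*Proof of a).* Let $D_\ell$ be the set of succeeding queries of level at most $\ell$. By Lemmas 2 and 3, a query $q$ of level at most $\ell$ is in $D_\ell$ iff

$$\exists k\,\exists v\ \big(Q(q,v,k)\text{ is defined and has no member in }D_{\ell-1}\big).$$

- For $\ell=0$ the set $Q$ is empty whenever it is defined, so the matrix is decidable. Hence $D_0$ is $\Sigma^0_1$.
- For $\ell=1$ the matrix is $\Pi^0_1$. By König's lemma, existential quantification over $\{0,1\}^{\mathbb N}$ preserves $\Pi^0_1$. Hence $D_1$ is $\Sigma^0_2$.
- For $\ell=2$ the matrix is arithmetical, so $D_2$ is $\Sigma^1_1$.
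- For $\ell>2$ the matrix is $\Pi^1_{\ell-2}$ by induction, so $D_\ell$ is $\Sigma^1_{\ell-1}$.

For the converse we apply Lemma 6, with $M$ the family of all sets. With $\rho$ an atom, the $\Sigma^0_1$, $\Sigma^0_2$ and $\Sigma^1_1$ relations have the normal forms

$$\rho,\qquad\exists m\,\neg\rho,\qquad\exists X\,\neg\exists m\,\neg\rho.$$

Their negation depths are 0, 1 and 2. Each further prefix $\exists X\neg$ passes from $\Sigma^1_j$ to $\Sigma^1_{j+1}$ and adds one level. ∎

*Proof of b).* By Lemma 2, "$q$ succeeds under $S$" is expressible by a positive formula. Hence so is "$q\in\Gamma(\Gamma(S))$". The least fixed point of the latter is $N_-$, so every definable set is inductive.

For the converse we adapt an argument of Van Gelder (1993). Translate $\varphi$ and $\psi$ as in Section 6.1, with separate symbols for separate occurrences of subformulas. For the new atoms add the rules

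$$p_{S(\bar W)}(\bar V)\to p_\varphi(\bar W).$$

Call an occurrence *even* or *odd* according to the number of negations above it. All occurrences of $S$ are even. Below, $\sigma$ ranges over assignments of plain closures that represent tuples of numbers and sets, and $q_{\chi,\sigma}$ is the query $[p_\chi(\bar V),\sigma]$. Under any $N$, the rules give the following.

- For a machine atom $\chi$, the query succeeds iff $\chi$ is true.
- For a conjunction, it succeeds iff the queries of both conjuncts do.
- For an existential formula, it succeeds iff the query of the subformula succeeds for an extension of $\sigma$. The extension is by some $\mathit{bits}^w$, or by some $\mathit{nat}^w$ whose tree is a numeral. These extensions represent all sets and all numbers.
- The query $q_{\neg\chi,\sigma}$ succeeds iff $q_{\chi,\sigma}\in N$.
- For $S(\bar W)$, it succeeds iff the query of $\varphi$ succeeds at $\sigma(\bar W)$.

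*Truth implies success.* Let $J$ be the set of tuples such that $q_{\varphi,\sigma}$ succeeds for every $\sigma$ representing them. Interpret $S$ by $J$. We claim that true even subformulas succeed under $N_-$, and that false odd subformulas do not succeed under $N_+$.

This follows by structural induction from the list above. The case of $S$ is the definition of $J$. The two cases of negation use $N_-=\Gamma(N_+)$ and $N_+=\Gamma(N_-)$.

Applied to $\varphi$, the claim shows that $J$ is closed under $\varphi$, so $I\subseteq J$. By positivity, $\psi(n,I)$ implies $\psi(n,J)$, and then $p_\psi(n)$ succeeds.

*Success implies truth.* Interpret $S$ by $I$. Let $N^*$ contain all queries except the $q_{\chi,\sigma}$ with $\chi$ odd and true.

First, an even subformula whose query succeeds under $N^*$ is true. We prove this by induction on the derivation. For $\neg\chi$ we have $q_{\chi,\sigma}\in N^*$, so $\chi$ is false. For $S(\bar W)$, a smaller derivation shows that $\varphi$ is true of the tuple, so the tuple is in $I$. The remaining cases are direct. Consequently $q_{\chi,\sigma}\in\Gamma(N^*)$ whenever $\chi$ is even and false.

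Structural induction now shows that the queries of true odd subformulas succeed under $\Gamma(N^*)$. This says that $\Gamma(\Gamma(N^*))\subseteq N^*$, so $N_-\subseteq N^*$. If $p_\psi(n)$ succeeds, it therefore succeeds under $N^*$, and $\psi(n,I)$ holds. ∎

**Corollary 1.** *Interpret programs in each model of set theory with the full choice space of that model. A goal of level at most 3 in a stratified program has the same outcome in the universe, in Gödel's $L$, and in all generic extensions. There is a stratified program with a goal of level 4 that succeeds iff some subset of $\mathbb N$ is not constructible. That goal fails in $L$ and succeeds after a Cohen real is added.*

*Proof.* The equivalences in the proof of Theorem 4a are theorems of ZFC. Success at level 3 is a $\Sigma^1_2$ statement, so it is absolute by Shoenfield's theorem. Constructibility of a subset of $\mathbb N$ is a $\Sigma^1_2$ property, so the existence of a non-constructible one is $\Sigma^1_3$. For both facts see Jech (2003, Chapter 25). ∎

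This differs from Gödel incompleteness, which already affects programs without failure. The models in Corollary 1 have the same natural numbers and the same ordinals, and they agree on the well-founded model of every logic program.

## 7 The Cost of Finite Failure

López-Fraguas and Sánchez-Hernández (2004) ask how *CRWLF* relates to the Prolog-style implementation of *fails* by backtracking. That kind of implementation is known to interact badly with sharing (Braßel et al. 2004). We show that, under a standard complexity assumption, it cannot be repaired within the same resources. The reason is the one behind Theorem 2: a lazy value shared by a whole search acts as an oracle.

Consider programs whose conditions have the form $e\bowtie c$ with $c$ a constant. Read H1, H2 and M as a recursive procedure that works from left to right. It reports failure at the first unsuccessful match or condition. It decides a condition $e\bowtie c$, or a closure $\mathit{fails}[e,\sigma]$, by evaluating $e\langle\sigma,w\rangle$ for every $w$.

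Charge one unit for each call of the procedure. Charge a family of evaluations indexed by $w$ with the supremum of their costs. The *branch length* of a goal $e$ is the supremum of the costs of the closures $e\langle\emptyset,w\rangle$. This is the natural measure for a search that stores one alternative at a time.

**Theorem 5.** *For every language $Z\in\mathrm{NEXP}$ there is a stratified program with a function main of level 1 such that, for every word $x$:*

*a) the branch length of $\mathit{main}(x)$ is bounded by a polynomial in the length of $x$;*

*b) CRWLF derives $\mathit{main}(x)\bowtie\mathit{true}$ if $x\in Z$, and $\mathit{main}(x)\lhd\{\mathsf F\}$ if $x\notin Z$.*

*Proof.* There is a non-deterministic oracle machine, running in polynomial time on all branches and for all oracles, such that $x\in Z$ iff some oracle makes it reject $x$ on every branch. To obtain it, reduce $Z$ to succinct 3-satisfiability (Papadimitriou 1994, Chapter 20). The machine reads the oracle as a truth assignment, guesses a clause, and accepts if that clause is false. This is the oracle formulation of NEXP used by Babai et al. (1991).

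Write the machine as in Section 6.1, with tapes as pairs of lists, start function *bad*, and *look* in place of *nth*. Add the rules

$$
\begin{array}{l}
\mathit{tree}\to\mathit{node}(\mathit{coin},\mathit{tree},\mathit{tree})\\
\mathit{look}(\mathit{node}(B,T,T'),[\,])\to B\\
\mathit{look}(\mathit{node}(B,T,T'),[\mathit{false}\mid U])\to\mathit{look}(T,U)\\
\mathit{look}(\mathit{node}(B,T,T'),[\mathit{true}\mid U])\to\mathit{look}(T',U)\\
\mathit{ok}(T,X)\to\mathit{true}\Leftarrow\mathit{fails}(\mathit{bad}(T,X))\bowtie\mathit{true}\\
\mathit{main}(X)\to\mathit{ok}(\mathit{tree},X).
\end{array}
$$

Registers always hold constructor terms, so an ordinary transition has constant cost. An oracle question has cost linear in its length. This proves a).

For b), let $d$ exceed the length of every question on input $x$. Define

$$\mathcal T_0=\{\bot\},\qquad \mathcal T_{j+1}=\{\mathit{node}(b,t,t'):b\in\{\mathit{true},\mathit{false}\},\ t,t'\in\mathcal T_j\}.$$

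Rules 1, 3, 4 and 6 give $\mathit{tree}\lhd\mathcal T_d$. The members of $\mathcal T_d$ correspond exactly to the restrictions of oracles to words of length less than $d$.

Fix $t\in\mathcal T_d$. If $t$ answers $b$ to a question $u$, then rules 4, 6 and 8 give $\mathit{look}(t,u)\lhd\{b,\mathsf F\}$. So rule 9 proves the condition for the answer $b$, and rule 11 proves the complement of the condition for the other answer.

Registers hold total terms, so each machine rule either matches a configuration or clashes with it. Induction on the remaining running time now gives $\mathit{bad}(t,x)\lhd\mathcal C_t$. Here $\mathcal C_t$ is a nonempty subset of $\{\mathit{true},\mathsf F\}$, and it contains *true* iff some branch accepts.

If no branch accepts, rules 13, 9 and 6 show that the rule for *ok* contributes $\{\mathit{true}\}$ at $(t,x)$. Otherwise rules 14, 11 and 7 show that it contributes $\{\mathsf F\}$. Rule 4 forms the union over all $t\in\mathcal T_d$. This union contains *true* if $x\in Z$, and it equals $\{\mathsf F\}$ if $x\notin Z$. Unfolding *main* gives b). ∎

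**Corollary 2.** *Suppose that an interpreter reports success whenever CRWLF derives $e\bowtie\mathit{true}$, and failure whenever it derives $e\lhd\{\mathsf F\}$, at least for the goals of level 1 in the programs considered here. Let $m$ be the size of the program and the goal plus the branch length. If the interpreter uses space polynomial in $m$, then* PSPACE = NEXP. *If it uses time $2^{\mathrm{poly}(m)}$, then* EXP = NEXP.

*Proof.* Run the interpreter on $\mathit{main}(x)$. ∎

## 8 Final Discussion and Future Work

We have given a meaning to the specification of *fails* for all programs, and proved that *CRWLF* approximates it soundly. In *LP*, finite failure is separated from the closed world assumption by the lack of an ω-rule. In lazy *FLP* with call-time choice, and under axioms W1–W6, no countable calculus bridges that gap.

Three features work together. A lazy generator chooses an infinite object. Call-time choice keeps that object fixed throughout a search below *fails*. Lazy constructors then collect infinitely many failure tests into a new stream, which the generator must also produce. The first two features give set quantifiers, and the third gives comprehension.

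The results differ in scope. Theorems 2 and 3 apply to any semantics satisfying the axioms, and they use only stratified programs. Theorem 4 and Corollary 1 concern our semantics with all choice sequences. For non-stratified programs we have followed the well-founded construction, and we do not claim that it is the only reasonable one. Theorem 5 concerns *CRWLF* as originally defined.

Some questions remain open. One is to find useful classes of programs with decidable closed world failure, for which finite-state consumers of lazy values are a natural candidate. Another is whether Theorem 5 extends to an exact correspondence between levels of failure and the exponential hierarchy. On the practical side, it would be useful to have a static analysis that detects when a search can force only a small part of a shared value, since ordinary backtracking may suffice in that case.
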